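\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsthm,amsmath,amssymb,bm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\begin{minipage}{.85\textwidth}
\centering
\LARGE On Necessary and Sufficient Conditions and Sharp Bounds for the Moments of Approximating Processes
\end{minipage}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Steland (2018) proved that two random fields of processes which approach each other in probability have close moments, provided they are marginally stationary and uniformly integrable. We remove stationarity and replace uniform integrability by a weaker condition on the concentration function, which allows the dimension and the norms to diverge. The condition is necessary as well as sufficient for the moments of all Lipschitz statistics to be stable. Sufficiency comes from a coupling inequality which gives the exact worst-case error of each order $r\ge1$ over all state spaces. Necessity comes from showing that a single Lipschitz function attains the concentration function at all scales, up to universal constants. As applications we obtain dimension-free bounds for deep networks with heavy-tailed inputs and for Gaussian processes.
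\end{abstract}

\section{Introduction}

Consider a random object $X_n$, say an image or a trajectory, and a surrogate $Y_n$ which is cheaper to simulate. Often one only knows that the two are close with high probability. Steland \cite{St} showed that their moments are then close if both sequences are uniformly integrable, and he extended this to marginally stationary random fields of processes. For high-dimensional objects the assumption is restrictive. Already an image of $n$ independent standard normal pixels has Euclidean norm of order $\sqrt n$.

This leads to two questions: which condition is really needed, and how large can the error be? We answer both, first for a pair of random elements and then for random fields. What matters is not the size of $X_n$ but the fluctuation of its Lipschitz statistics. Theorem~\ref{ThA} gives the exact bound. Theorems~\ref{ThC} and~\ref{ThD} give the characterization, and they contain the main theorem of \cite{St}.

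\section{Criteria for random elements}

We begin with a single pair $X,Y$. Its state space is a Polish space $S$ with a lower semicontinuous pseudometric $d:S\times S\to[0,\infty]$, which need not generate the topology. This covers separable Banach spaces, and also $\R^D$ with the supremum distance for countable $D$. We write $\calL$ for the set of Borel functions $f:S\to\R$ with $|f(x)-f(y)|\le d(x,y)$. The probability space is enlarged whenever extra randomization is needed.

\subsection{Uniform integrability and concentration}

By \cite[Theorem 2.1]{St}, uniform integrability of $|X_n|^r$ and $|Y_n|^r$ turns $X_n-Y_n\to0$ in probability into closeness of the $r$th moments. Janson \cite[Appendix B]{Ja} treats real sequences which approximate each other in distribution, with a converse when one of them is uniformly integrable. These assumptions force tightness. Without tightness, asymptotic closeness of laws is studied in \cite{DDF,DR} for bounded test functions.

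Quantitative results are usually stated for the Wasserstein distance $W_r$, the infimum of $\|d(X,Y)\|_r$ over all couplings, where $\|Z\|_r=(E|Z|^r)^{1/r}$. Nietert, Cummings and Goldfeld \cite[Lemma 11]{NCG} bound the effect on $W_r$ of deleting a small mass by means of the distance to a fixed point. Meckes and Meckes \cite{MM} compare $W_r$ with weak metrics for isotropic log-concave laws. Both approaches give bounds which grow with the dimension. Cattiaux and Guillin \cite{CG} obtain dimension-free comparisons of probability metrics under log-concavity. Dimension-free bounds also follow from the transport-entropy inequalities of Marton \cite{Ma} and Talagrand \cite{Ta}. For $W_1$ such inequalities are characterized by concentration, but for higher orders they are strictly stronger, see E.~Milman \cite{Mi}. We shall assume neither convexity nor a functional inequality.

Following L\'evy, V.~Milman and Gromov, see \cite{Gr,Le}, we describe a law through its Lipschitz statistics. Put
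\[
 \calL_X=\{g\in\calL: g\ge0,\ P(g(X)=0)\ge1/4\},\qquad
 \alpha_X(t)=\sup_{g\in\calL_X}P(g(X)>t),\quad t\ge0 .
\]
If $d$ is a metric generating the topology, then $\alpha_X(t)$ is the supremum of $P(d(X,A)>t)$ over closed sets $A$ with $P(X\in A)\ge1/4$. So $\alpha_X$ is the usual concentration function, with $1/4$ in place of $1/2$. It is nonincreasing, right-continuous and at most $3/4$. For $s>0$ and a random variable $Z$ with values in $[0,\infty]$ let
\[
 q_X(s)=\inf\{t\ge0:\alpha_X(t)\le s\},\qquad Q_Z(s)=\inf\{t\ge0:P(Z>t)\le s\},
\]
with $\inf\emptyset=\infty$. Then $q_X(s)>t$ if and only if $\alpha_X(t)>s$, and $q_X=\sup_{g\in\calL_X}Q_{g(X)}$. Our substitute for the modulus of uniform integrability is
\[
 M_r(X,\delta)=\int_0^\delta q_X(s)^r\,ds=\int_0^\infty rt^{r-1}\,(\delta\wedge\alpha_X(t))\,dt .
\]

We recall that $Z=Q_Z(U)$ a.s.\ for some $U$ uniform on $(0,1)$. For nondecreasing $\psi\ge0$,
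\begin{equation}\label{HL}
 E[\psi(Z)\eins_H]\le\int_0^\delta\psi(Q_Z(s))\,ds\qquad\text{whenever } P(H)\le\delta,
\end{equation}
with equality for $H=\{U<\delta\}$.

The new modulus is dominated by the classical one. Fix $x_0\in S$ and let $Z=d(X,x_0)$. Every $g\in\calL_X$ has a zero within distance $Q_Z(1/8)$ of $x_0$, because $1/4+7/8>1$. Hence $g(X)\le Z+Q_Z(1/8)$, and
\begin{equation}\label{Classical}
 q_X(s)\le2\,Q_{d(X,x_0)}(s),\qquad 0<s\le1/8 .
\end{equation}
In particular, $\alpha_X(t)\to0$ as $t\to\infty$ whenever $d$ is finite.

\subsection{Sharp moment bounds for approximations}

The first result says that an approximation in probability can be repaired on a small event, without changing its law, so that the error is controlled by the concentration functions alone.

\begin{theorem}\label{ThA}
Let $\eps\ge0$ and $0<\delta\le1/4$, and suppose that $P(d(X,Y)>\eps)\le\delta$.
\begin{itemize}
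\item[(i)] There is $Y^*\stackrel{d}{=}Y$ with $P(Y^*\ne Y)\le2\delta$ and
\[
 P(d(X,Y^*)>\eps+t)\le(\delta\wedge\alpha_X(t))+(\delta\wedge\alpha_Y(t))\qquad\text{for all } t\ge0 .
\]
\item[(ii)] For all $0<r<\infty$, the same $Y^*$ satisfies
\begin{equation}\label{Sharp}
 E\,d(X,Y^*)^r\le(1-2\delta)\eps^r+\int_0^\delta(\eps+q_X(s))^r\,ds+\int_0^\delta(\eps+q_Y(s))^r\,ds .
\end{equation}
\item[(iii)] The bound is exact for $r\ge1$. Given $\eps\ge0$, $0<\delta<1/4$ and nonincreasing right-continuous functions $a,b:(0,\delta)\to[0,\infty)$, there are real $X,Y$ with $P(|X-Y|>\eps)\le\delta$ and $q_X=a$, $q_Y=b$ on $(0,\delta)$, for which $W_r^r$ equals the right-hand side of \eqref{Sharp}.
\item[(iv)] For all $f\in\calL$ and $0<r<\infty$, the original pair satisfies
\[
 E|f(X)-f(Y)|^r\le3^r\big(\eps^r+2M_r(X,\delta)+2M_r(Y,\delta)\big).
\]
\end{itemize}
\end{theorem}

For $r\ge1$, \eqref{Sharp} and Minkowski's inequality give
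\begin{equation}\label{Mink}
 \|d(X,Y^*)\|_r\le\eps+\big(M_r(X,\delta)+M_r(Y,\delta)\big)^{1/r}.
\end{equation}
If two laws on a Polish metric space have Prokhorov distance $\rho\in(0,1/4]$, Strassen's theorem \cite{Str} provides a coupling to which this applies with $\eps=\delta=\rho$. For $r=1$, a bound on $W_1$ of this order also follows from Kantorovich--Rubinstein duality and truncation. That argument gives neither the coupling in (i) nor the case $r>1$.

The next result shows that $M_r$ is the right quantity for each individual law, and not only in the worst case.

\begin{theorem}\label{ThB}
Let $X$ be a random element of $S$.
\begin{itemize}
\item[(i)] If $\alpha_X(t)\to0$ as $t\to\infty$, there is one function $g\in\calL_X$ such that
\[
 P(g(X)>t)\le\alpha_X(t)\le12\,P(g(X)>t/10)\qquad\text{for all } t\ge0 .
\]
\item[(ii)] Let $0<r<\infty$, $0<\delta\le1/4$ and $c_r=10^{-r}/12$. Then
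\[
 c_rM_r(X,\delta)\le\sup_{g,Y}\big(E\,g(X)^r-E\,g(Y)^r\big)\le M_r(X,\delta).
\]
The supremum is over all bounded $g\in\calL_X$ and all $Y$ with $P(Y\ne X)\le\delta$ whose law satisfies $P_Y\le(1+4\delta)P_X$.
\end{itemize}
\end{theorem}

Exactly extremal functions are known in special spaces, such as spheres and Gauss space. Nakajima \cite{Na} studies when a maximum exists in Gromov's Lipschitz order. Part (i) gives up constants and needs no geometric assumption. The perturbations in (ii) are of the kind used to define resilience in robust statistics \cite{SCV,ZJS}.

As an example, let $X$ be standard normal in Euclidean $\R^k$, and let $Y$ be a $1$-Lipschitz image of a standard normal vector, with $P(|X-Y|>\eps)\le\delta$. Truncating the norms gives an error of order $\eps+\delta^{1/r}\sqrt k$ at best. However, $q_X(s)$ and $q_Y(s)$ are at most $2+\sqrt{2\log(1/s)}$ by Theorem~\ref{ThE} below. So \eqref{Mink} gives $\eps+C_r\delta^{1/r}\sqrt{\log(1/\delta)}$ for every $k$. The passage to $Y^*$ cannot be avoided. If $Y=X$ except on an independent event of probability $\delta$, on which $Y$ is an independent copy of $X$, then $E|X-Y|\sim\delta\sqrt{2k}$ as $k\to\infty$.

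\subsection{Proofs}

We use two classical results. The first is Kantorovich duality \cite[Theorem 1.3]{Vi}. Let $\pi$ be a law on a Polish space $T$, and let $\Gamma$ be the convex, weakly compact set of laws on $T\times T$ with both marginals $\pi$. For lower semicontinuous $c\ge0$,
\[
 \min_{\gamma\in\Gamma}\int c\,d\gamma=\sup\Big\{\int(u+v)\,d\pi:\ u,v\in C_b(T),\ u(z)+v(z')\le c(z,z')\ \text{for all } z,z'\Big\}.
\]
The second is Sion's minimax theorem \cite{Si}. Let $F$ be a real function on a product of two convex subsets of topological vector spaces, the first of them compact. If $F$ is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second, then $\min\sup F=\sup\min F$.

\begin{proof}[Proof of Theorem~\ref{ThA}]
(i) The claim weakens as $\delta$ grows, so we may assume $\delta=P(d(X,Y)>\eps)$. If this probability is $0$, take $Y^*=Y$. Let $\pi$ be the law of $(X,Y)$ on $T=S\times S$, and write $z=(x,y)$, $z'=(x',y')$. The sets
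\[
 G=\{z:d(x,y)\le\eps\},\qquad \Delta=\{(z,z):z\in G\}
\]
are closed. Let $\mathcal C$ be the convex set of continuous nondecreasing functions $\varphi:[0,\infty]\to[0,\infty)$, with the uniform norm. For $\varphi\in\mathcal C$ put
\[
 c_\varphi(z,z')=\varphi(d(x,y'))\,\eins((z,z')\notin\Delta),\qquad
 R(\varphi)=\int_0^\delta\big[\varphi(\eps+q_X(s))+\varphi(\eps+q_Y(s))\big]ds .
\]
The cost $c_\varphi$ is bounded and lower semicontinuous. We first show that
\begin{equation}\label{OneCost}
 \min_{\gamma\in\Gamma}\int c_\varphi\,d\gamma\le R(\varphi).
\end{equation}

Let $u,v\in C_b(T)$ satisfy $u(z)+v(z')\le c_\varphi(z,z')$. Since $\pi(G)\ge3/4$, there are real numbers $a,b$ with
\[
 \pi(G\cap\{u>a\})\le\tfrac14\le\pi(G\cap\{u\ge a\}),\qquad
 \pi(G\cap\{v>b\})\le\tfrac14\le\pi(G\cap\{v\ge b\}).
\]
Choose a $\sigma$-compact set $K\subset G\cap\{v\ge b\}$ with $\pi(K)\ge1/4$. Let $A$ be its projection onto the first coordinate, and let $h(x)=\inf_{x'\in A}d(x,x')$. The distance to a compact set is lower semicontinuous, so $h$ is Borel. Since $P(X\in A)\ge1/4$, we have $h\wedge k\in\calL_X$ for every $k>0$, and thus $Q_{h(X)}\le q_X$. For $z\in T$ and $z'\in K$,
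\[
 u(z)+b\le u(z)+v(z')\le\varphi(d(x,y'))\le\varphi(d(x,x')+\eps).
\]
Taking the infimum over $z'\in K$ gives $u(z)\le\varphi(\eps+h(x))-b$. As $\pi(G^c)=\delta$, \eqref{HL} yields
\[
 \int_{G^c}u\,d\pi\le\int_0^\delta\varphi(\eps+q_X(s))\,ds-\delta b .
\]
In the same way, projecting a $\sigma$-compact subset of $G\cap\{u\ge a\}$ onto the second coordinate, we get
\[
 \int_{G^c}v\,d\pi\le\int_0^\delta\varphi(\eps+q_Y(s))\,ds-\delta a .
\]
On $G$ we have $u+v\le0$, because $c_\varphi$ vanishes on $\Delta$. The set $G_0=G\cap\{u\le a,\ v\le b\}$ has measure at least $1/2-\delta\ge\delta$. Therefore
\[
 \int_G(u+v)\,d\pi\le\pi(G_0)\min(a+b,0)\le\delta(a+b).
\]
Adding the last three displays gives $\int(u+v)\,d\pi\le R(\varphi)$, and \eqref{OneCost} follows by duality.

The function $F(\gamma,\varphi)=\int c_\varphi\,d\gamma-R(\varphi)$ is affine and lower semicontinuous in $\gamma$, and affine and continuous in $\varphi$. By \eqref{OneCost} and Sion's theorem, a single $\gamma\in\Gamma$ satisfies $\int c_\varphi\,d\gamma\le R(\varphi)$ for all $\varphi\in\mathcal C$. Disintegrating $\gamma$, we construct $(X^*,Y^*)$ such that $((X,Y),(X^*,Y^*))$ has law $\gamma$. Then $Y^*\stackrel{d}{=}Y$. The choice $\varphi\equiv1$ gives $P(Y^*\ne Y)\le\gamma(\Delta^c)\le2\delta$. Next take $\varphi_k(w)=1\wedge k(w-\eps-t)_+$. Since $d(x,y')\le\eps$ on $\Delta$, we have $\int c_{\varphi_k}\,d\gamma=E\varphi_k(d(X,Y^*))$. Letting $k\to\infty$ gives the tail bound.

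(ii) Let $W$ be a mixture of the constant $\eps$, of $\eps+q_X(\delta U)$ and of $\eps+q_Y(\delta U)$, with weights $1-2\delta$, $\delta$ and $\delta$, where $U$ is uniform on $(0,1)$. Then $W\ge\eps$, and $P(W>\eps+t)$ is the bound in (i). So $d(X,Y^*)$ is stochastically dominated by $W$, and $EW^r$ is the right-hand side of \eqref{Sharp}.

(iii) Put $X=-a(U)\eins(U<\delta)$ and $Y=\eps+b(U)\eins(U<\delta)$. As $P(X\ne0)<1/4$, each $g\in\calL_X$ vanishes at $0$, so $|\cdot|$ is the largest element of $\calL_X$. Thus $q_X=a$ on $(0,\delta)$, and likewise $q_Y=b$. For any $Y^*\stackrel{d}{=}Y$ we have $|X-Y^*|=\eps+|X|+(Y^*-\eps)$, a sum of nonnegative terms. Convexity of $w\mapsto w^r$ gives
\[
 |X-Y^*|^r\ge(\eps+|X|)^r+(Y^*)^r-\eps^r .
\]
The expectation of the right-hand side is the bound in \eqref{Sharp}. Together with (ii) this proves equality.

(iv) Let $H=\{d(X,Y)>\eps\}$, and let $m$ be a median of $f(X)$ conditionally on $H^c$. Since $P(H^c)/2\ge1/4$, the functions $(f-m)_+$ and $(m-f)_+$ belong to $\calL_X$, while $(f-m-\eps)_+$ and $(m-\eps-f)_+$ belong to $\calL_Y$. On $H^c$ we have $|f(X)-f(Y)|\le\eps$. On $H$ we use
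\[
 |f(X)-f(Y)|^r\le3^r\big(\eps^r+|f(X)-m|^r+(|f(Y)-m|-\eps)_+^r\big)
\]
and apply \eqref{HL} to each of the four functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThB}]
(i) Define $\beta$ like $\alpha_X$, but with $1/2$ in place of $1/4$. Then $\beta$ is nonincreasing and right-continuous, and $\beta\le\alpha_X\wedge\frac12$. A standard argument, cf.\ \cite[Chapter 1]{Le}, gives
\begin{equation}\label{Half}
 \alpha_X(2t)\le3\beta(t).
\end{equation}
Indeed, this is trivial if $\beta(t)\ge1/4$. Otherwise let $f\in\calL_X$ and let $m$ be a median of $f(X)$. If $m>t$, then $\beta(t)\ge P(m-f(X)>t)\ge1/4$, a contradiction. So $m\le t$, and $P(f(X)>2t)\le P(f(X)-m>t)\le\beta(t)$.

For $k\ge3$ let $u_k=\inf\{t\ge0:\beta(t)\le2^{-k}\}$. This is a nondecreasing sequence of finite numbers. If all $u_k$ vanish, then $\beta\equiv0$ and $g=0$ will do. Otherwise let $k_0$ be the first $k$ with $u_k>0$. Let $k_{i+1}$ be the first $k$ with $u_k>2u_{k_i}$, stopping if there is none. Put $w_i=u_{k_i}$ and $w_{-1}=0$. As $\beta(0.9w_i)>2^{-k_i}$, there are nonnegative $f_i\in\calL$ with
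\[
 P(f_i(X)=0)\ge1/2,\qquad P(f_i(X)>0.9w_i)>2^{-k_i}.
\]
Define
\[
 g=\sup_{i\ge0}\,(f_i-w_{i-1})_+ .
\]
We have
\[
 \sum_{i\ge0}P(f_i(X)>w_{i-1})\le\frac12+\sum_{i\ge1}\beta(w_{i-1})\le\frac12+\sum_{k\ge3}2^{-k}=\frac34 .
\]
Hence $P(g(X)=0)\ge1/4$, and $g(X)<\infty$ a.s.\ by the Borel--Cantelli lemma. Moreover $g(x)\le g(y)+d(x,y)$, so points of $\{g=\infty\}$ are at infinite distance from points of $\{g<\infty\}$. After resetting $g$ to $0$ on the null set $\{g=\infty\}$ we therefore have $g\in\calL_X$.

Let $k\ge k_0$, and let $i$ be the largest index with $k_i\le k$. Then $u_k\le2w_i$ and $w_{i-1}\le w_i/2$, so
\[
 P(g(X)>u_k/5)\ge P(g(X)>0.4w_i)\ge P(f_i(X)>0.9w_i)>2^{-k}.
\]
Now let $t\ge0$ with $\beta(5t)>0$, and take the first $k\ge3$ with $2^{-k}<\beta(5t)$. Then $u_k>5t$, so $k\ge k_0$. Also $\beta(5t)\le4\cdot2^{-k}$, by minimality if $k>3$ and by $\beta\le1/2$ if $k=3$. Thus $\beta(5t)\le4P(g(X)>t)$ for all $t\ge0$, and \eqref{Half} gives the upper bound in (i). The lower bound holds by definition.

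(ii) We claim that
\begin{equation}\label{Exchange}
 \sup_{g\in\calL_X,\ g\text{ bounded}}\ \int_0^\delta Q_{g(X)}(s)^r\,ds\ \ge\ c_rM_r(X,\delta).
\end{equation}
If $\alpha_X(t)\to0$, the function $g$ from (i) satisfies
\[
 \int_0^\infty rt^{r-1}\big(\delta\wedge P(g(X)>t)\big)dt\ge\frac1{12}\int_0^\infty rt^{r-1}\big(\delta\wedge\alpha_X(10t)\big)dt=c_rM_r(X,\delta),
\]
and we pass to $g\wedge k$ by monotone convergence. Otherwise $\alpha_X>\eta$ everywhere for some $\eta>0$. Then for each $t$ some bounded $g\in\calL_X$ has $P(g(X)>t)>\eta$. Its integral is at least $(\delta\wedge\eta)t^r$, so the supremum is infinite. This proves \eqref{Exchange}.

Given a bounded $g\in\calL_X$, write $g(X)=Q_{g(X)}(U)$. Let $X^\circ$ be independent of $(X,U)$ with law $P_X(\,\cdot\mid g=0)\le4P_X$. Set $Y=X^\circ$ on $\{U<\delta\}$ and $Y=X$ elsewhere. Then $P(Y\ne X)\le\delta$, $P_Y\le(1+4\delta)P_X$ and
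\begin{equation}\label{Perturb}
 E\,g(X)^r-E\,g(Y)^r=\int_0^\delta Q_{g(X)}(s)^r\,ds\ge\delta\,E\,g(X)^r .
\end{equation}
With \eqref{Exchange} this gives the lower bound. The upper bound follows from \eqref{HL} with $H=\{Y\ne X\}$.
\end{proof}

\section{Criteria for nonstationary random fields of processes}

We now turn to families of approximations whose state space may change with the index, as it does for images of growing resolution.

\subsection{Preliminaries}

Let $\Lambda$ be any set. For $\bm n\in\N^\nu$ and $\lambda\in\Lambda$, let $X_{\bm n}(\lambda)$ and $Y_{\bm n}(\lambda)$ take values in a space $(S,d)$ as above, which may depend on $(\bm n,\lambda)$. As in \cite{St}, $\bm n\to\infty$ means $\min_jn_j\to\infty$. We say that the field $Y$ \emph{approximates} the field $X$ if
\[
 \sup_{\lambda\in\Lambda}P\big(d(X_{\bm n}(\lambda),Y_{\bm n}(\lambda))>\eps\big)\to0\qquad\text{for every }\eps>0 .
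\]
This is weaker than convergence in probability of the supremum over $\lambda$. We call $X$ \emph{$r$-concentrated} if
\begin{equation}\label{Cr}
 \lim_{\delta\downarrow0}\ \limsup_{\bm n\to\infty}\ \sup_{\lambda\in\Lambda}M_r(X_{\bm n}(\lambda),\delta)=0 .
\end{equation}
In Section~\ref{LastProofs} we deduce from Theorem~\ref{ThB} that \eqref{Cr} is equivalent to
\begin{equation}\label{UI}
 \lim_{K\to\infty}\ \limsup_{\bm n\to\infty}\ \sup_{\lambda\in\Lambda}\ \sup_f\ E\big[|f(X_{\bm n}(\lambda))|^r\,\eins(|f(X_{\bm n}(\lambda))|>K)\big]=0,
\end{equation}
where $f$ ranges over the functions in $\calL$ for which $0$ is a median of $f(X_{\bm n}(\lambda))$. So uniform integrability is required only of centered scalar statistics.

Finally, put $N_r(Z)=E|Z|^r$ for $r\le1$ and $N_r(Z)=\|Z\|_r$ for $r\ge1$. In both cases $N_r$ satisfies the triangle inequality.

\subsection{Characterizing the convergence of moments}

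\begin{theorem}\label{ThC}
Let $0<r<\infty$. Suppose that $X$ is $r$-concentrated and that $Y$ approximates $X$. Then the following are equivalent, all limits being taken as $\bm n\to\infty$.
\begin{itemize}
\item[(i)] $Y$ is $r$-concentrated.
\item[(ii)] There are $Y^*_{\bm n}(\lambda)\stackrel{d}{=}Y_{\bm n}(\lambda)$ with
\[
 \sup_\lambda P\big(Y^*_{\bm n}(\lambda)\ne Y_{\bm n}(\lambda)\big)\to0,\qquad
 \sup_\lambda E\,d\big(X_{\bm n}(\lambda),Y^*_{\bm n}(\lambda)\big)^r\to0 .
\]
\item[(iii)] $\sup_\lambda\sup_{f\in\calL}E|f(X_{\bm n}(\lambda))-f(Y_{\bm n}(\lambda))|^r\to0$.
\item[(iv)] $\sup_\lambda\sup_f\big|N_r(f(X_{\bm n}(\lambda)))-N_r(f(Y_{\bm n}(\lambda)))\big|\to0$, where $f$ ranges over the functions in $\calL$ for which the first term is finite.
\end{itemize}
\end{theorem}

For $r\ge1$, (iii) also gives uniform closeness of the means of all integrable statistics in $\calL$. The assumption on $X$ cannot be weakened, even for surrogates whose likelihood ratio with respect to the true model is bounded.

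\begin{theorem}\label{ThD}
Let $0<r<\infty$, and call a field $Y$ dominated if $P_{Y_{\bm n}(\lambda)}\le2P_{X_{\bm n}(\lambda)}$ for all $\bm n$ and $\lambda$.
\begin{itemize}
\item[(i)] If $X$ is $r$-concentrated, then all assertions of Theorem~\ref{ThC} hold for every dominated $Y$ which approximates $X$.
\item[(ii)] If $X$ is not $r$-concentrated, there is a dominated $Y$ with
\[
 P\big(Y_{\bm n}(\lambda)=X_{\bm n}(\lambda)\text{ for all }\lambda\in\Lambda\big)\to1
\]
for which assertions (ii), (iii) and (iv) of Theorem~\ref{ThC} all fail.
\end{itemize}
\end{theorem}

Let us recover \cite[Theorem 3.1]{St}. There the laws do not depend on $\lambda$, and $|X_{\bm n}(\lambda)|^r$ and $|Y_{\bm n}(\lambda)|^r$ are uniformly integrable. For real fields, \eqref{Classical} with $x_0=0$ shows that both are $r$-concentrated. Theorem~\ref{ThC}(iii) and (iv) with $f(x)=x$ then give all four assertions of that theorem. For $r<1$, the one on $\|\cdot\|_r$ follows because the moments are bounded and $w\mapsto w^{1/r}$ is uniformly continuous on bounded sets. For values in a normed space, apply the real case to the pairs $(|X|,|Y|)$ and $(|X-Y|,0)$.

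Theorem~\ref{ThC}(ii) preserves the law of $Y_{\bm n}(\lambda)$ for each $\lambda$ separately. For real processes with countable $\Lambda$, one may instead regard the whole path as one element of $\R^\Lambda$ with the supremum distance. If the hypotheses and (i) hold for the paths, then $Y_{\bm n}^*$ has the law of the entire surrogate process, and the supremum moves inside the expectation:
\[
 E\sup_{\lambda\in\Lambda}|X_{\bm n}(\lambda)-Y^*_{\bm n}(\lambda)|^r\to0 .
\]

The next result verifies \eqref{Cr} for a class of models whose norms may diverge and whose tails may be heavy. It is a direct consequence of Gaussian isoperimetry.

\begin{theorem}\label{ThE}
Let $X=\Psi(V,\xi)$, where $V$ is a random vector, $\xi=(\xi_j)_{j\in J}$ is a countable family of i.i.d.\ standard normal variables, and $\Psi$ is a Borel map. Suppose that for some $L>0$
\begin{equation}\label{Lip}
 d\big(\Psi(v,z),\Psi(v',z+h)\big)\le L\big(|v-v'|+\|h\|_{\ell^2}\big)
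\end{equation}
for all $v,v'$, $z\in\R^J$ and $h\in\ell^2(J)$. Then
\[
 q_X(s)\le L\Big(2+\sqrt{2\log(1/s)}+2Q_{|V|}(s/2)\Big),\qquad0<s\le1/4 .
\]
Consequently, a field of such models is $r$-concentrated if the constants $L$ are bounded and the variables $|V|^r$ are uniformly integrable.
\end{theorem}

This covers the paths in $\R^\Z$ of processes $\psi(\xi_\lambda,\xi_{\lambda-1},\dots)$, of the form considered in \cite{St}, when the innovations are Gaussian and $\psi$ is Lipschitz along $\ell^2$.

\section{Applications: Deep networks and Gaussian process surrogates}

We return to the two model classes discussed in \cite{St}. The surrogate is regarded as fixed, so all statements are conditional on the training sample. Throughout, $r\ge1$ and $P(d(X,Y)>\eps)\le\delta\le1/4$.

\vskip 0.2cm
\noindent\textbf{Deep networks}

Let the true output $X=\Psi(V,\xi)$ depend on an input $V$ and on Gaussian noise $\xi$, and let $Y=\widehat\Psi(V,\xi)$ be the output of a trained network. Assume that both maps satisfy \eqref{Lip}. For a network with $1$-Lipschitz activations it suffices that the product of the operator norms of the weight matrices is at most $L$. If $E|V|^p\le1$ for some $p>r$, then $Q_{|V|}(s)\le s^{-1/p}$. By \eqref{Mink} and Theorem~\ref{ThE},
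\[
 \|d(X,Y^*)\|_r\le\eps+C_{p,r}\,L\,\delta^{1/r-1/p}.
\]
The same bound holds for $\big|\|f(X)\|_r-\|f(Y)\|_r\big|$, for all $f\in\calL$. The constant does not depend on the dimension of the input, the noise or the output. The power of $\delta$ is optimal: take $X=LV$ and $Y=0$, where $V$ equals $\delta^{-1/p}$ with probability $\delta$ and $0$ otherwise.

\vskip 0.2cm
\noindent\textbf{Gaussian processes}

Let $X$ and $Y$ be Gaussian processes on a countable set $D$, with arbitrary means and with variances at most $\sigma^2$, and let $d$ be the supremum distance. They need not be jointly Gaussian, and their paths may be unbounded. In law, $X(t)=EX(t)+\sum_ja_j(t)\xi_j$ with $\sum_ja_j(t)^2\le\sigma^2$. The set on which all these series converge is Borel, has full measure and is invariant under $\ell^2$-shifts. Setting $\Psi=0$ outside it gives \eqref{Lip} with $V=0$ and $L=\sigma$, and the same applies to $Y$. Hence there is a copy $Y^*$ of the surrogate process, equal to $Y$ with probability at least $1-2\delta$, such that
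\[
 \Big\|\sup_{t\in D}|X(t)-Y^*(t)|\Big\|_r\le\eps+C_r\,\sigma\,\delta^{1/r}\sqrt{\log(1/\delta)}\qquad\text{for all } r\ge1 .
\]
In this Gaussian case, Talagrand's inequality \cite{Ta} gives $W_2\le\eps+C\sigma\sqrt\delta$, without the logarithm. It does not confine the modification of $Y$ to a small event.

\subsection{Proofs}\label{LastProofs}

The indices $\bm n$ and $\lambda$ are suppressed where possible. ``Eventually'' means for all $\lambda$ and all $\bm n$ with $\min_jn_j$ sufficiently large.

\begin{proof}[Proof of Theorem~\ref{ThC}]
Assume (i), and put
\[
 \delta_{\bm n}=\inf\Big\{\eps>0:\sup_\lambda P(d(X,Y)>\eps)\le\eps\Big\}+\frac1{\min_jn_j}.
\]
Then $\delta_{\bm n}\to0$ and $\sup_\lambda P(d(X,Y)>\delta_{\bm n})\le\delta_{\bm n}$. Since $M_r$ is nondecreasing in $\delta$, \eqref{Cr} gives $\sup_\lambda M_r(X,\delta_{\bm n})\to0$, and likewise for $Y$. Once $\delta_{\bm n}\le1/4$, Theorem~\ref{ThA} applies with $\eps=\delta=\delta_{\bm n}$ and yields (ii) and (iii). Each of these implies (iv) by the triangle inequality for $N_r$. This last step needs no assumption on $X$.

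Assume (iv), and let $\eta>0$. Choose $0<\delta_0\le1/10$ such that eventually $M_r(X,\delta_0)\le\eta$. Put $k=(\eta/\delta_0)^{1/r}$ and $K=1+2k$. Since $\delta_0q_X(\delta_0)^r\le M_r(X,\delta_0)$, eventually $\alpha_X(k)\le\delta_0$. Also, eventually $P(d(X,Y)>1)\le1/8$, and then every bounded $g\in\calL_Y$ satisfies
\begin{equation}\label{Step1}
 P(g(X)\le1)\ge1/8 .
\end{equation}
Let $m$ be a median of $g(X)$. We have $P(g(X)<m-k)\le\alpha_X(k)<1/8$, so \eqref{Step1} forces $m\le1+k$. Hence $f=(g-K)_+\in\calL$ satisfies
\[
 f\le(g-m)_+\,\eins(g-m>k).
\]
Here $(g-m)_+\in\calL_X$ and $P(g(X)-m>k)\le\delta_0$. So \eqref{HL} gives $Ef(X)^r\le\eta$. By (iv), eventually
\begin{equation}\label{Step2}
 Ef(Y)^r\le2\eta
\end{equation}
for all such $g$ at once. From $g\le K+f$ we obtain $\int_0^\delta Q_{g(Y)}(s)^r\,ds\le2^r(\delta K^r+2\eta)$. Now \eqref{Exchange}, applied to $Y$, shows that
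\[
 \limsup_{\bm n\to\infty}\ \sup_\lambda M_r(Y,\delta)\le c_r^{-1}2^r(\delta K^r+2\eta).
\]
Letting $\delta\downarrow0$ and then $\eta\downarrow0$ proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThD}]
(i) Repeat the second part of the preceding proof. Assertion (iv) was used only for \eqref{Step2}, which now follows from $P_Y\le2P_X$. So $Y$ is $r$-concentrated, and Theorem~\ref{ThC} applies.

(ii) If \eqref{Cr} fails, there are $\eta>0$, distinct indices $\bm n_k\to\infty$ and points $\lambda_k$, $k\ge4$, such that $X_k=X_{\bm n_k}(\lambda_k)$ satisfies $c_rM_r(X_k,1/k)>\eta$. By \eqref{Exchange} there are bounded $g_k\in\calL_{X_k}$ with
\[
 \int_0^{1/k}Q_{g_k(X_k)}(s)^r\,ds>\eta .
\]
Let $m_k=\|g_k(X_k)\|_r\in(0,\infty)$. Along a subsequence, either $m_k\le m<\infty$ or $4\le m_k\to\infty$. Put $\delta_k=1/k$ in the first case and $\delta_k=\max(1/k,1/m_k)$ in the second. Let $Y_{\bm n_k}(\lambda_k)=Y_k$ be the element constructed for \eqref{Perturb} from $g_k$ and $\delta_k$, and let $Y=X$ at all other indices. This field is dominated. Since $\delta_k\to0$, it coincides with $X$ for all $\lambda$ with probability tending to one.

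By \eqref{Perturb}, the difference $I_k=Eg_k(X_k)^r-Eg_k(Y_k)^r$ is at least $\max(\eta,\delta_km_k^r)$. For $r\le1$ this shows that (iv) fails. For $r>1$, concavity of $w\mapsto w^{1/r}$ gives
\[
 \|g_k(X_k)\|_r-\|g_k(Y_k)\|_r\ge\frac{I_k}{r\,m_k^{r-1}} .
\]
This is at least $\eta/(rm^{r-1})$ in the first case, and at least $\delta_km_k/r\ge1/r$ in the second. So (iv) fails again. Assertions (ii) and (iii) fail too, since each implies (iv).
\end{proof}

\begin{proof}[Proof of the equivalence of \eqref{Cr} and \eqref{UI}]
Assume \eqref{Cr}. Given $\eta>0$, choose $\delta$ such that eventually $M_r(X,\delta)\le\eta$. Then eventually $\alpha_X(K)\le\delta$ for all $K\ge(\eta/\delta)^{1/r}$. If $0$ is a median of $f(X)$, both $f_+$ and $(-f)_+$ lie in $\calL_X$. So by \eqref{HL} the expectation in \eqref{UI} is at most $2\eta$.

Conversely, let $0<\eta<1/4$, and choose $K\ge1$ such that these expectations are eventually at most $\eta$. Let $g\in\calL_X$, let $m$ be a median of $g(X)$, and put $f=g-m$. Since $P(f(X)=-m)\ge1/4$, we must have $m\le K$. Thus $g\le2K+|f|\eins(|f|>K)$, and \eqref{Exchange} gives
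\[
 c_rM_r(X,\delta)\le2^r\big(\delta(2K)^r+\eta\big)
\]
eventually. Let $\delta\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThE}]
Rescaling $d$, we may take $L=1$. Let $\Phi$ be the standard normal distribution function and $B$ the closed unit ball of $\ell^2(J)$. The Gaussian isoperimetric inequality \cite{Bo} states the following: if $A\subset\R^J$ is Borel with $P(\xi\in A)\ge\Phi(c)$, then $A+tB$ has inner probability at least $\Phi(c+t)$ for all $t\ge0$.

Let $g\in\calL_X$ and $F(z)=g(\Psi(0,z))$. Then $|g(X)-F(\xi)|\le|V|$ and $|F(z+h)-F(z)|\le\|h\|_{\ell^2}$. Put $a=Q_{|V|}(s/2)$ and $w=\sqrt{2\log(1/s)}$. As $P(|V|>a)\le s/2\le1/8$, we have $P(F(\xi)\le a)\ge1/8\ge\Phi(-2)$. Therefore
\[
 P(F(\xi)>a+2+w)\le1-\Phi(w)\le\tfrac12e^{-w^2/2}=s/2 .
\]
It follows that $P(g(X)>2a+2+w)\le s$, which is the bound on $q_X$. Integrating its $r$th power over $(0,\delta)$ gives the last assertion.
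\end{proof}

\end{document}
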